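\documentclass[a4paper,12pt]{amsart}

\usepackage{natbib,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}

\begin{document}

\title[]{A Short Proof of Meek's Conjecture for Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short proof of a theorem of \citet{Pena2011a}: A chain graph $G$ can be turned into any chain graph $H$ that is an independence map of it by edge additions, feasible splits and feasible mergings, with $H$ being an independence map of every graph along the way. Like the original proof, ours provides an efficient algorithm. The difference is that we build $H$ from its first block to its last, and keep the ancestors in $G$ of the finished blocks moralized. This allows us to write down the intermediate graphs explicitly, and no analysis of how an added edge affects separation is needed.
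\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the terminology, which is mostly that of \citep{Lauritzen1996} and \citep{Pena2011a}. Unless otherwise stated, graphs are defined over a finite set $V$. Two distinct nodes are joined by at most one edge, either directed or undirected, and they are called adjacent if there is one. The subgraph of $G$ induced by $A \subseteq V$ is written $G_A$. We write $Pa_G(A)$ for the parents of $A$, i.e. the nodes $X$ such that $G$ has an edge $X \rightarrow Y$ with $Y \in A$. The neighbors $Ne_G(A)$ are defined likewise, with $X - Y$ in place of $X \rightarrow Y$. A route is a sequence $X_1, \ldots, X_r$ of $r \geq 1$ nodes, not necessarily distinct, in which consecutive nodes are adjacent. Its inner nodes are $X_2, \ldots, X_{r-1}$. It is descending if each of its edges is $X_i - X_{i+1}$ or $X_i \rightarrow X_{i+1}$. The ancestors $An_G(A)$ are the nodes with a descending route to a node of $A$. A set $A$ is ancestral in $G$ if $An_G(A)=A$. In that case, every edge between $A$ and $V \setminus A$ is directed away from $A$.

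A chain is an ordered partition of $V$, whose parts are called blocks. A graph is consistent with a chain if its edges within a block are undirected, and its edges between two blocks are directed from the earlier block to the later one. A graph that is consistent with some chain is called a chain graph (CG). A set of nodes is connected if any two of them are joined by a route of undirected edges within the set. The maximal connected sets are the components. The components of a CG can be ordered so that they form a chain consistent with it, and every ancestral set is a union of components.

The moral graph $G^m$ of a CG $G$ is the undirected graph in which two nodes are adjacent if they are adjacent in $G$ or are parents of the same component of $G$. For disjoint $X, Y, Z \subseteq V$, the separation statement $X \ci_G Y | Z$ holds if every route between $X$ and $Y$ in $(G_{An_G(X \cup Y \cup Z)})^m$ has a node in $Z$ \citep{Frydenberg1990,Lauritzen1996}.\footnote{\citet{Pena2011a} defines separation by means of active routes. The two definitions are equivalent \citep[Lemma 5.1]{Studeny1998}. The appendix shows that our proof does not depend on this equivalence.} Otherwise, we write $X \nci_G Y | Z$. The set of separation statements that hold in $G$ is written $I(G)$. A CG $H$ is an independence map of $I(G)$ if $I(H) \subseteq I(G)$.

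We use the following three operations on a CG $G$.
\begin{itemize}
\item An \emph{edge addition} joins two non-adjacent nodes by a directed or undirected edge, provided that the result is a CG.
\item Let a component $K$ be the union of two non-empty connected sets $K \setminus L$ and $L$, and let $N = Ne_G(L) \setminus L$. \emph{Splitting} $L$ off $K$ directs all the edges between $N$ and $L$ towards $L$. The split is feasible if $G$ has $X - Y$ for all distinct $X, Y \in N$, and $X \rightarrow Y$ for all $X \in Pa_G(L)$ and $Y \in N$.
\item Let $L$ and $R$ be components such that $N = Pa_G(R) \cap L$ is non-empty. \emph{Merging} $L$ and $R$ makes all the edges from $N$ to $R$ undirected. The merging is feasible if $G$ has $X - Y$ for all distinct $X, Y \in N$, and $X \rightarrow Y$ for all $X \in Pa_G(R) \setminus L$ and $Y \in N$.
\end{itemize}
We write $G \leadsto G'$ if a possibly empty sequence of edge additions, feasible splits and feasible mergings turns $G$ into $G'$. A feasible split or merging yields a CG with the same separation statements \citep[Lemma 5 and Corollary 9]{Studenyetal.2009}. An edge addition creates no separation statement, because it can only enlarge sets of ancestors and moral graphs. Hence,
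\begin{equation}\label{eq:monotone}
\text{if } G \leadsto G' \text{, then } G' \text{ is a CG and } I(G') \subseteq I(G).
\end{equation}

\section{Proof of Meek's Conjecture for Chain Graphs}\label{sec:proof}

\citet{Meek1997} conjectured, and \citet{Chickering2002} proved, that arc additions and covered arc reversals suffice to turn a directed and acyclic graph $G$ into any other such graph $H$ with $I(H) \subseteq I(G)$. \citet[Theorem 1]{Pena2011a} proved the counterpart for CGs, with feasible splits and mergings in place of reversals. The result also appears in \citep{Penaetal.2014}, where it is applied to learning CGs. We know of no proof outside these two papers.

Pe\~na takes a chain $\alpha$ consistent with $H$, transforms $G$ into the minimal independence map $G_{\alpha}$ of $I(G)$ that is consistent with $\alpha$, and then adds the remaining edges of $H$. We borrow this plan from him, as well as the device of adding the edges that make a split or merging feasible just before performing it. For directed and acyclic graphs, the corresponding way of deriving $G_{\alpha}$ is due to \citet{MatzkevichandAbramson1993}, and was corrected in \citep{Pena2011b}. Pe\~na's algorithm treats the blocks of $\alpha$ from last to first. Most of his proof is spent on showing that each added edge preserves the inclusion $I(G_{\alpha}) \subseteq I(G)$, by an induction on active routes with several levels of cases.

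We never have to check this. By (\ref{eq:monotone}), any sequence of operations that ends in $H$ satisfies the required inclusion at every step. So, it suffices to prove that $G \leadsto H$. We do so by treating the blocks of $\alpha$ from first to last. In the round for a block, we merge its nodes and their unfinished ancestors into one undirected block, and then split off whatever does not belong to the block being treated.

Specifically, fix a CG $G$ and a chain $\alpha$ with blocks $C_1, \ldots, C_n$, not necessarily consistent with $G$. For $0 \leq k \leq n$, let
\[
V_k = C_1 \cup \ldots \cup C_k \quad \text{and} \quad A_k = An_G(V_k).
\]
We \emph{define} $G_{\alpha}$ as the CG consistent with $\alpha$ in which, for every $k$, two distinct nodes $X \in C_k$ and $Y \in V_k$ are adjacent if and only if
\begin{equation}\label{eq:galpha}
(G_{A_k})^m \text{ has a route between } X \text{ and } Y \text{ with no inner node in } V_k.
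\end{equation}
This is the usual description of the edges that remain after eliminating nodes from an undirected graph \citep{Roseetal.1976}, applied to one moral graph per block. Our algorithm, Method Sweep, is given in Figure \ref{fig:sweep}.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method Sweep($G$, $H$)}\\
\\
& /* The input CGs satisfy $I(H) \subseteq I(G)$. The operations act on a copy $F$\\
& of $G$, whereas $A_k$ and $G_{\alpha}$ always refer to the input $G$ */\\
\\
1 & Set $F=G$, and take a chain $\alpha = C_1, \ldots, C_n$ consistent with $H$\\
2 & For $k=1$ to $n$ do\\
3 & \hspace{0.3cm} For each component $R$ of $G$ in $A_k \setminus A_{k-1}$, in an order consistent with $G$, do\\
4 & \hspace{0.7cm} Set $N = Pa_G(R) \setminus V_{k-1}$\\
5 & \hspace{0.7cm} Add to $F$ the missing edges $X - Y$ with $X, Y \in N$\\
6 & \hspace{0.7cm} Add to $F$ the missing edges $X \rightarrow Y$ with $X \in Pa_G(R) \cap V_{k-1}$, $Y \in N$\\
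7 & \hspace{0.7cm} If $N \neq \emptyset$ then merge the component of $F$ containing $N$ with $R$\\
8 & \hspace{0.3cm} Add to $F$ the missing edges of $G_{\alpha}$ with both ends in $V_k$\\
9 & \hspace{0.3cm} For each maximal connected subset $L$ of $A_k \setminus V_k$ in $F$ do\\
10 & \hspace{0.7cm} If $Ne_F(L) \setminus L \neq \emptyset$ then split $L$ off its component in $F$\\
11 & Add to $F$ the missing edges of $H$\\
\\
\hline
\\
\end{tabular}
\caption{Method Sweep.}\label{fig:sweep}
\end{figure}

We now describe the graphs that the algorithm passes through. Given $0 \leq k \leq n$ and a set $A \supseteq V_k$ that is ancestral in $G$, let $F(k,A)$ be the following graph over $V$.
\begin{itemize}
\item Two nodes that are both in $V_k$ are joined as in $G_{\alpha}$.
\item Two nodes that are both in $A$ but not both in $V_k$ are adjacent if and only if they are adjacent in $(G_A)^m$. The edge is directed away from $V_k$ if it has an end in $V_k$, and it is undirected otherwise.
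\item Two nodes that are not both in $A$ are joined as in $G$.
\end{itemize}
This graph is a CG. Indeed, it is consistent with the chain formed by $C_1, \ldots, C_k$, then $A \setminus V_k$ (if non-empty), and then the components of $G$ outside $A$ in an order consistent with $G$. We call this the chain of $F(k,A)$. Note that $F(0,A_0)=G$ and $F(n,A_n)=G_{\alpha}$, since $A_0 = \emptyset$ and $A_n = V_n = V$.

We need three lemmas. The first enlarges $A$, the second increases $k$, and the third is the only place where $I(H) \subseteq I(G)$ is used.

\begin{lem}\label{lem:merge}
Let $A \supseteq V_k$ be ancestral in $G$, and let $R$ be a component of $G$ outside $A$ such that $Pa_G(R) \subseteq A$. Then, $F(k,A) \leadsto F(k,A \cup R)$.
\end{lem}

\begin{proof}
The set $A \cup R$ is ancestral in $G$. The graph $(G_{A \cup R})^m$ is obtained from $(G_A)^m$ by joining every two nodes of $Pa_G(R)$, and by adding $R$ together with the edges of $G$ within or into $R$, without their directions. Let $N = Pa_G(R) \setminus V_k$. It follows that $F(k,A \cup R)$ is obtained from $F(k,A)$ by
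\begin{itemize}
\item[(i)] adding the missing edges $X - Y$ with $X, Y \in N$, and the missing edges $X \rightarrow Y$ with $X \in Pa_G(R) \cap V_k$ and $Y \in N$, and then
\item[(ii)] making the edges from $N$ to $R$ undirected.
\end{itemize}
There is nothing to do if $N = \emptyset$, so assume otherwise. The edges in (i) are consistent with the chain of $F(k,A)$ and, thus, (i) is a sequence of edge additions. Afterwards, $R$ is still a component with parents $Pa_G(R)$, and $N$ lies in a single component $L \subseteq A \setminus V_k$. Then, $Pa_G(R) \cap L = N$ and $Pa_G(R) \setminus L = Pa_G(R) \cap V_k$. Thus, (ii) is the merging of $L$ and $R$, which is feasible by (i).
\end{proof}

\begin{lem}\label{lem:split}
For all $1 \leq k \leq n$, $F(k-1,A_k) \leadsto F(k,A_k)$.
\end{lem}

\begin{proof}
Let $M=(G_{A_k})^m$. An edge of $M$ is a route with no inner nodes. So, by (\ref{eq:galpha}), every edge of $F(k-1,A_k)$ with both ends in $V_k$ is an edge of $G_{\alpha}$. It follows that $F(k,A_k)$ is obtained from $F(k-1,A_k)$ by
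\begin{itemize}
\item[(i)] adding the missing edges of $G_{\alpha}$ with both ends in $V_k$, and then
\item[(ii)] directing the edges between $C_k$ and $A_k \setminus V_k$ away from $C_k$.
\end{itemize}
The edges in (i) are consistent with the chain of $F(k-1,A_k)$ and, thus, (i) is a sequence of edge additions. We carry out (ii) for one maximal connected subset $L$ of $A_k \setminus V_k$ at a time. Let $F$ be the current CG when we come to $L$, and let $N = Ne_F(L) \setminus L$. No edge with an end in $L$ has been added or changed so far. Therefore, $N \subseteq C_k$, $Pa_F(L) \subseteq V_{k-1}$, and every node of $N \cup Pa_F(L)$ is adjacent in $M$ to a node of $L$. There is nothing to do if $N = \emptyset$, so assume otherwise.

Take any $Y \in N$ and any other node $X \in N \cup Pa_F(L)$. Since $L$ is connected in $M$, there is a route between $X$ and $Y$ in $M$ whose inner nodes are all in $L$. Then, $X$ and $Y$ are adjacent in $G_{\alpha}$ by (\ref{eq:galpha}). So, by (i), $F$ has $X - Y$ if $X \in N$, and $X \rightarrow Y$ if $X \in Pa_F(L)$. Finally, let $K$ be the component of $F$ that contains $L$. The set $K \setminus L$ contains $N$, and it is connected: An undirected route can only enter and leave $L$ through $N$, and any two nodes of $N$ are joined by an undirected edge. Thus, directing the edges between $N$ and $L$ towards $L$ is a feasible split.
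\end{proof}

\begin{lem}\label{lem:subgraph}
If $H$ is a CG consistent with $\alpha$ and $I(H) \subseteq I(G)$, then every edge of $G_{\alpha}$ is in $H$.
\end{lem}

\begin{proof}
Let $X \in C_k$ and $Y \in V_k$ be adjacent in $G_{\alpha}$, and let $Z = V_k \setminus \{X, Y\}$. By (\ref{eq:galpha}), $X \nci_G Y | Z$ and, thus, $X \nci_H Y | Z$. As $V_k$ is ancestral in $H$, this means that $X$ and $Y$ are adjacent in $(H_{V_k})^m$. However, $X$ is not a parent of any node in $H_{V_k}$, because $X \in C_k$. Hence, $X$ and $Y$ are adjacent in $H$. The edge is the same in $G_{\alpha}$ and $H$, since both are consistent with $\alpha$.
\end{proof}

Putting the lemmas together gives the extension of Meek's conjecture to CGs.

\begin{thm}\label{thm:main}
Let $G$ and $H$ be CGs with $I(H) \subseteq I(G)$. Then, there is a sequence of directed and undirected edge additions, feasible splits and feasible mergings that turns $G$ into $H$, and in which every graph $F$ is a CG with $I(H) \subseteq I(F)$. Method Sweep($G$, $H$) constructs such a sequence.
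\end{thm}

\begin{proof}
We show by induction that $F=F(k,A_k)$ after $k$ rounds of the loop in line 2. For $k=0$, both sides equal $G$. In round $k$, the parents of each component $R$ in line 3 are in $A_k$ and precede $R$, so they are in $A_{k-1}$ or in the components already taken. Lines 4-7 are then the operations in the proof of Lemma \ref{lem:merge}, with $k-1$ in place of $k$, and lines 8-10 are those in the proof of Lemma \ref{lem:split}. Thus, the round performs
\[
F(k-1,A_{k-1}) \leadsto F(k-1,A_k) \leadsto F(k,A_k).
\]
After round $n$, $F=G_{\alpha}$. By Lemma \ref{lem:subgraph}, line 11 then reaches $H$ through subgraphs of $H$, which are CGs. Consequently, every graph $F$ in the sequence satisfies $G \leadsto F \leadsto H$. By (\ref{eq:monotone}), $F$ is a CG and $I(H) \subseteq I(F)$.
\end{proof}

We close with three remarks. First, Method Sweep runs in polynomial time, because (\ref{eq:galpha}) is a reachability test. It never removes an edge, it performs at most one merging per component of $G$, and it performs at most $|V \setminus V_k|$ splits in round $k$. Second, Lemmas \ref{lem:merge} and \ref{lem:split} give $G \leadsto G_{\alpha}$ for every chain $\alpha$. So, $G_{\alpha}$ is an independence map of $I(G)$ and, by Lemma \ref{lem:subgraph}, it is the unique minimal one consistent with $\alpha$. Lines 2-10 therefore compute the same graph as Method B3 in \citep{Pena2011a}, although the sequence of operations may differ. Third, our sequence, like Pe\~na's, may use undirected edges even if $G$ and $H$ have none. Hence, we do not claim a new proof of Chickering's theorem.

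\section*{Appendix: Separation by Active Routes}

This appendix is only needed by a reader who defines separation as in \citep{Pena2011a} and does not want to rely on its equivalence with the moralization criterion. The sections of a route are its maximal undirected subroutes. A section is a collider if the route has a directed edge pointing into it at each of its two ends. A route is $Z$-active if the sections that meet $Z$ are exactly the colliders, and $X \ci_G Y | Z$ means that no route between $X$ and $Y$ in $G$ is $Z$-active.

An active route stays active when an edge is added to the graph, so (\ref{eq:monotone}) holds as before. Lemmas \ref{lem:merge} and \ref{lem:split} do not involve separation. Lemma \ref{lem:subgraph} follows from the two standard facts below, where $X \in C_k$ and $Y \in V_k$ are distinct and $Z = V_k \setminus \{X, Y\}$.

\emph{If $X$ and $Y$ are not adjacent in $H$, then $X \ci_H Y | Z$.} Assume that $H$ has a $Z$-active route from $X$ to $Y$. The route stays in $V_k$ since, otherwise, a section in the last block of $\alpha$ that it meets would be a collider missing $Z$. Its first section is not a collider, so it misses $Z$ and consists of $X$ alone. As $X \in C_k$, the route begins with an edge $X \leftarrow W$. The section of $W$ is then not a collider, so $W=Y$. This is a contradiction.

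\emph{If (\ref{eq:galpha}) holds, then $X \nci_G Y | Z$.} In the route given by (\ref{eq:galpha}), replace each edge $U - U'$ by the edge between $U$ and $U'$ in $G$ or, if there is none, by a route $U \rightarrow W_1 - \ldots - W_r \leftarrow U'$ in $G_{A_k}$. This gives a route from $X$ to $Y$ in $G_{A_k}$ whose non-collider sections miss $Z$. Among all such routes, take one with the fewest colliders missing $Z$. Assume that it has such a collider, and let $W$ be a node in it. Since $W \in A_k$, there is a descending route $\delta$ from $W$ that meets $V_k$ only at its last node $T$. If $T \in Z$, insert at $W$ the route $\delta$ followed by its reverse. If $T=Y$, replace the part of the route after $W$ by $\delta$. If $T=X$, replace the part before $W$ by the reverse of $\delta$. In each case, the non-collider sections still miss $Z$ and fewer colliders do, which is a contradiction. Thus, the route taken is $Z$-active.

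\end{document}
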